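# How Much Computation Does an Exact Model Comparison Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two ranking models can be compared on an incompletely known candidate list by bounding their top-$K$ utility difference over every compatible list. Anonymous (2026) computes the exact bounds in time exponential in the number of unknown memberships in a shared ranking block, and uses relaxations when the rankings are unrestricted. We remove the exponential dependence. For $n$ candidates, arbitrary rankings and any number of group counts, the exact single-query interval takes $O(n^2\log n)$ work. For blocks of size at most $w$, it takes $O(nw\log n)$. When the only count is the pool size, we obtain $O(n\log^4 n)$ work for arbitrary rankings and every $K$. Two reductions indicate the limits of further improvement. Near-linear work with two groups would give a $\widetilde O(n^{3/2})$ algorithm for $(\min,+)$-convolution. Truly subquadratic work with unrestricted groups would refute the moderate-dimension Orthogonal Vectors conjecture.

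## 1 Introduction

An offline comparison of rankers depends on who was in the candidate pool. When historical records leave some memberships open, the difference between two models ranges over an interval. Its endpoints determine whether a model can be chosen now or more records must be obtained.

Anonymous (2026) formalizes this problem and proves an exact boundary-block theorem (Theorem 2 there). Cut the two rankings wherever their prefixes contain the same candidates. If block $j$ has $n_j$ candidates, $u_j$ of unknown membership, and the evidence has $G$ group counts, the exact interval takes

$$O\Big(nG+\sum_j 2^{u_j}(n_j+G)\Big) \tag{1}$$

work. This suits local reranking. For independently trained stock models, however, that paper reports median exponents between 1,153 and 3,457 (its Table 15). Those comparisons are handled by outer bounds, which can require more records than the exact interval does.

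We ask: *does exact comparison need the two rankings to be similar?* It does not. We fix the position at which each model stops selecting and study how the best completion changes as these two positions move.

We prove three results. First, moving a cutoff by one position changes an optimal completion by at most four exchanges. This replaces (1) by a polynomial bound for all rankings and count families. Second, under a single count, the table of optimal values has enough Monge structure to be searched in near-linear time. Third, two counts already encode convolution, and more counts encode orthogonal vectors. All algorithms are deterministic and return membership lists attaining the endpoints.

**Table 1:** Work per model pair. Earlier bounds are from Anonymous (2026), where $n_*\le n$ counts candidates on which the models may disagree. The first three rows have one evaluation query.

| Setting | Earlier certificate | Exact certificate here |
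|---|---|---|
| Blocks of size at most $w$ | Exact, $O(nG2^w)$ | $O(nw\log n)$ |
| Any orders, any $G$ | Exact, exponential; or outer bound, $O(Gn\log n+n_*K)$ | $O(n^2\log n)$ |
| Any orders, $G=1$ | As above | $O(n\log^4 n)$ |
| Any orders, any $G$, $m$ queries | Outer bound | $O_m(n^{2m}\log n)$ |

## 2 The Comparison Problem

We use the model of Anonymous (2026). Delete all known nonmembers, leaving a catalog $\Omega$ of $n\ge2$ candidates. It consists of known members $P$ and unknown candidates $U$. The catalog is partitioned into $G$ nonempty groups, each with a prescribed member count. A *completion* is a set $C$ with $P\subseteq C\subseteq\Omega$ that meets all counts.

An evaluation query has an eligible set $E$, an integer $K\ge1$ and real gains $g_i$. Write $g(S)=\sum_{i\in S}g_i$. Models $a,b$ are total orders on $E$. A completion is *admissible* if $|C\cap E|\ge K$, and we assume that one exists. The utility $Q_a(C)$ is the total gain of the first $K$ members of $C\cap E$ in order $a$.

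We seek the two endpoints of $Q_a-Q_b$ over admissible completions. Exchanging the models reduces the lower endpoint to the upper one,

$$\Delta_{ab}=\max_C\,[Q_a(C)-Q_b(C)].$$

The worst-case regret of $a$ in a finite model set containing it is $\max_b\Delta_{ba}$, so exact endpoints give exact regret. Work counts arithmetic operations, comparisons and memory accesses.

**The cutoff table.** Append the ineligible candidates to both orders. Let $A_s$ and $B_t$ be the first $s$ candidates of $a$ and the first $t$ of $b$. A completion *fits* $(s,t)$ if $|C\cap A_s|=|C\cap B_t|=K$. Define

$$F(s,t)=\max\{g(C\cap A_s)-g(C\cap B_t): C\text{ fits }(s,t)\},$$

with $\max\varnothing=-\infty$. Then

$$\Delta_{ab}=\max_{0\le s,t\le |E|}F(s,t). \tag{2}$$

Indeed, an admissible completion fits the positions of its $K$-th members in the two orders. Conversely, a completion fitting $s,t\le|E|$ is admissible, and its selections are $C\cap A_s$ and $C\cap B_t$.

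**Uncertain counts.** Suppose a group's count is only known to lie in $[c^-,c^+]$. Add $c^+-c^-$ unknown, ineligible candidates to that group and prescribe the count $c^+$. This preserves $G$ and the possible utilities, and at most doubles $n$. Our bounds therefore cover count intervals. Having no count is a case of $G=1$.

## 3 Exact Comparison from Four Exchanges

Adjacent entries of $F$ differ in the status of one candidate. We use this to maintain an optimal completion while walking through the table.

**Crossing infeasible entries.** Some cutoff pairs have no fitting completion. Fix $\Lambda>2\sum_i|g_i|$ and maximize, over all completions,

$$V_{s,t}(C)=g(C\cap A_s)-g(C\cap B_t)-\Lambda\Big(\big||C\cap A_s|-K\big|+\big||C\cap B_t|-K\big|\Big). \tag{3}$$

If any completion fits $(s,t)$, every maximizer fits it and has value $F(s,t)$.

**Theorem 1 (Exact contrast for all orders and counts).** *For one evaluation query, both endpoints and attaining completions can be computed with*

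$$O\Big(\big(n+\sum_j n_ju_j\big)\log n\Big) \tag{4}$$

*work and $O(n)$ memory. This is $O(nw\log n)$ for blocks of size at most $w$, and $O(n^2\log n)$ always. The constants do not depend on $G$ or $K$.*

An exchange replaces one member by a nonmember of the same group. Its effect on the two prefix counts is a vector in $\{-1,0,1\}^2$. Closest optima of neighboring problems give a minimal zero-sum sequence of such vectors, which has at most four terms. The best four exchanges can be found in logarithmic time, and only a band of width $O(u_j)$ must be visited in block $j$. Appendix A gives the proof. Bound (4) never exceeds (1) by more than a factor $O(\log n)$.

**Several evaluation queries.** Let utilities be weighted sums over $m$ queries, each with its own orders, gains, eligibility and selection size. All queries share one completion, which must be admissible for each.

**Corollary 2 (Fixed number of queries).** *For fixed $m$, the exact endpoints take $O_m(n^{2m}\log n)$ work.*

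For unrestricted $m$, the problem is NP-hard (Anonymous, 2026, Appendix F.2).

## 4 Near-Linear Comparison from a Known Pool Size

Assume $G=1$, with any set of known members. Let $c$ be the number of members required from $U$.

**One free integer per entry.** At cutoffs $(s,t)$, divide $U$ into four cells:

$$I=U\cap A_s\cap B_t,\quad X=(U\cap A_s)\setminus B_t,\quad Y=(U\cap B_t)\setminus A_s,\quad Z=U\setminus(A_s\cup B_t).$$

Put

$$k=K-|P\cap A_s|,\qquad l=K-|P\cap B_t|,\qquad D=g(P\cap A_s)-g(P\cap B_t).$$

A fitting completion with $r$ members in $I$ has $k-r$ in $X$, $l-r$ in $Y$, and $c-k-l+r$ in $Z$. Let $T_X(j)$ sum the $j$ largest values $g_i$ in $X$. Let $T_Y(j)$ sum the $j$ largest values $-g_i$ in $Y$. Both are $-\infty$ when $j$ is out of range. The function

$$H(r)=T_X(k-r)+T_Y(l-r)$$

is concave on the integers. With $\rho=|Z|+k+l-c$, we obtain

$$F=D+\max_{r^-\le r\le r^+}H(r),\qquad
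\begin{aligned}r^-&=\max\{0,\ k+l-c,\ k-|X|,\ l-|Y|\},\\ r^+&=\min\{|I|,\ \rho,\ k,\ l\}.\end{aligned} \tag{5}$$

**Four regimes.** Each finite entry of $F$ turns out to equal one of

$$\begin{aligned}
F_1&=D+\max_{r\ge0}H(r),&\qquad F_2&=D+\max_{r\ge k+l-c}H(r),\\
F_3&=D+H(|I|),& F_4&=D+H(\rho).
\end{aligned} \tag{6}$$

In the first two regimes, the capacities of $I$ and $Z$ can be ignored. In the last two, one of these cells is filled.

**Theorem 3 (Near-linear exact contrast).** *For one evaluation query and one count, both endpoints and attaining completions can be computed with $O(n\log^4 n)$ work. The orders, gains, known memberships and $K$ are arbitrary.*

The mixed differences of $F_1,F_2$ are nonnegative, and those of $F_3,F_4$ are nonpositive, except on one unit square per candidate. A constant number of monotone boundaries separates the regimes. We cut the table into single-regime rectangles of total side length $O(n\log n)$ and search each without reading all its entries. Appendix B gives the proof.

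For $G=1$ and $n_*K\gg n\log^4 n$, this exact bound is asymptotically smaller than the stated cost of the earlier outer bound in Table 1.

## 5 Why Additional Counts Are Harder

With two groups, mixed differences of opposite signs can occur in the same region of the table. Their leading terms can cancel and leave an arbitrary sequence.

**Theorem 4 (Encoding by group counts).** *Let $N\ge1$ and $d\ge0$. Suppose we are given integers $\alpha_p,\beta_q$ and vectors $\mathbf u_p,\mathbf v_q\in\{0,1\}^d$ for $0\le p,q\le N$, and integers $\kappa_0,\dots,\kappa_{2N}$. With $O(N(d+1))$ work, one can construct an integer $L$ and a single-query comparison with $G=2d+2$ and $n=O(N(d+1))$ such that*

$$\Delta_{ab}=2L+4\max_{p,q}\big[\alpha_p+\beta_q+\kappa_{p+q}+\langle\mathbf u_p,\mathbf v_q\rangle\big]. \tag{7}$$

*The gains are integers bounded polynomially in $N$, $d$ and the largest input magnitude.*

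Appendix C gives the construction. Since both models select $K$ candidates, the gains can also be mapped affinely into $[0,1/K]$. Below, $\widetilde O$ hides factors polylogarithmic in the input length and integer magnitudes.

**Corollary 5 (Consequences of faster comparison).** *Let $0\le\delta<1$.*

1. *A $\widetilde O(n^{1+\delta})$ exact algorithm for $G=2$ gives a $\widetilde O(N^{(3+\delta)/2})$ algorithm for $(\min,+)$-convolution of length-$N$ integer sequences.*
2. *An $n^{2-\delta}G^{O(1)}$ exact algorithm decides in $N^{2-\delta}d^{O(1)}$ time whether two lists of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair.*

The best convolution exponent we know of is $1.834$ (see Zhou, 2026, Lemma 3.9). Extending Theorem 3 to two groups would lower it to $3/2$. The moderate-dimension Orthogonal Vectors conjecture (Gao et al., 2017) excludes the conclusion of part 2 for every $\delta>0$. Under that conjecture, the exponent two in Theorem 1 is optimal. Several other fine-grained hypotheses have recently been refuted (Alman & Vassilevska Williams, 2026), so we state the reductions themselves, which need no hypothesis.

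## 6 Related Work

The evaluation model, its regret certificate and the shared boundary block come from Anonymous (2026). That paper's Cutoff relaxation enumerates a cutoff in each order separately. Equation (2) requires one completion to fit both cutoffs. Related questions include minimax-regret winners under incomplete preferences (Lu & Boutilier, 2011) and changes to the candidate set in elections with few voters (Chen et al., 2014). Wang et al. (2026) give exact reranking certificates when the uncertainty concerns gains.

An entry of $F$ is a partition-matroid optimization with two exact side constraints. Guessing the number of elements of each type reduces it to weighted matroid intersection, an approach going back to Papadimitriou & Yannakakis (1982); see Eisenbrand et al. (2024). Once (2) is observed, this gives polynomial time with $O(n^2K)$ matroid-intersection calls. Theorem 1 spends only $O(\log n)$ per cutoff pair. Its exchange argument follows the integer-programming sensitivity method of Cook et al. (1986) and Eisenbrand & Weismantel (2020). The number four is the known Davenport constant of $\{-1,0,1\}^2$ (Plagne & Tringali, 2015).

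Theorem 3 uses the lattice inequalities of Topkis (1978) and Monge matrix searching (Aggarwal et al., 1987). Its dyadic subdivision resembles that of Bringmann & Cassis (2023). Chen (2026) searches matrices with few violated Monge inequalities using a tree of envelope switches. Lemma 11 is a simple version of that technique, proved here for completeness. The new ingredient is the structure of the cutoff table in Lemmas 8 and 9.

## 7 Discussion and Conclusion

Exact single-query comparison is tractable for all pairs of rankings. It is near-linear under a pool-size count and near-quadratic under arbitrary group counts. Any record-acquisition policy can therefore stop at the first moment when its evidence certifies a model.

Our bounds are asymptotic, and we have not implemented the algorithms. They do not address which records to acquire. The optimal exponent for a fixed number $G\ge2$ of groups remains open.

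## A Exchange Proofs

### A.1 Short zero-sum sequences

A zero-sum sequence is *minimal* if no proper nonempty subsequence sums to zero.

**Lemma 6.** *A minimal zero-sum sequence in $\{-1,0,1\}^2$ has at most four terms.*

*Proof.* Suppose it has at least three terms. It then contains neither zero nor two opposite vectors. Let $p,q,u,v$ be the signed multiplicities of $(1,0),(0,1),(1,1),(1,-1)$. Zero sum gives $p=-u-v$ and $q=v-u$, so $(u,v)\ne(0,0)$.

If $|u|>|v|$, the sequence contains $(1,1),(-1,0),(0,-1)$, up to a common sign. If $|v|>|u|$, it contains $(1,-1),(-1,0),(0,1)$, up to a common sign. If $|u|=|v|$, one copy of each diagonal term sums to twice a signed unit vector, whose negative occurs $2|u|\ge2$ times. Each case gives a zero-sum subsequence with at most four terms. By minimality it is the whole sequence. ∎

### A.2 Moving one cutoff

At $(s,t)$, give candidate $i$ the *type* $\theta_i=(\mathbf 1\{i\in A_s\},\mathbf 1\{i\in B_t\})$ and the *weight* $\omega_i=g_i(\theta_{i1}-\theta_{i2})$. Then (3) reads

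$$V(C)=\omega(C)-\Lambda\|\theta(C)-(K,K)\|_1.$$

A unit move of either cutoff changes the type and weight of just one candidate $e$. Use primes for the new data.

**Lemma 7.** *If $C$ maximizes $V$, some maximizer $C'$ of $V'$ satisfies $|C\setminus C'|\le4$.*

*Proof.* Choose a maximizer $C'$ minimizing $|C\setminus C'|$. Pair the elements $i\in C\setminus C'$ with the elements $j\in C'\setminus C$ within groups. Call a pair *ordinary* if it does not contain $e$. Its displacement $\theta_j-\theta_i$ and weight change $\omega_j-\omega_i$ are the same in both problems.

Put $x=\theta(C)-(K,K)$ and $x'=\theta'(C')-(K,K)$. Write $x'-x$ as a sum of $\|x'-x\|_1$ signed unit vectors. Form a sequence consisting of:

- the displacements of the ordinary pairs;
- the negatives of these unit vectors;
- one distinguished term, equal to $\theta'_j-\theta_i$ if a pair $(i,j)$ contains $e$, to $\theta'_e-\theta_e$ if $e\in C\cap C'$, and to zero otherwise.

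All terms lie in $\{-1,0,1\}^2$, and their sum is zero.

Suppose a nonempty zero-sum subsequence avoids the distinguished term. It contains an ordinary pair, because the unit vectors in each coordinate have one sign. Let $y$ be the total displacement of its pairs. Each coordinate of $y$ lies between zero and the corresponding coordinate of $x'-x$. Convexity of the absolute value gives

$$\|x+y\|_1+\|x'-y\|_1\le\|x\|_1+\|x'\|_1.$$

Perform these exchanges in $C$ and undo them in $C'$, obtaining completions $C_1$ and $C_1'$. The weight changes cancel, so

$$V(C_1)+V'(C_1')\ge V(C)+V'(C').$$

Since $V(C_1)\le V(C)$, the completion $C_1'$ maximizes $V'$. It is closer to $C$ than $C'$ is, a contradiction.

If a proper nonempty subsequence summed to zero, it or its complement would avoid the distinguished term. The sequence is therefore minimal. Its length is at least the number of pairs, and Lemma 6 applies. ∎

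### A.3 Proof of Theorem 1

**One step in logarithmic time.** For each group, store its unknown candidates in eight balanced search trees, according to type and current membership. Order each tree by weight. Maintain $\theta(C)$ and $\omega(C)$ as well.

Each group has a table indexed by $h\in\{0,\dots,4\}$ and $y\in\{-4,\dots,4\}^2$. An entry stores the greatest weight change from $h$ disjoint exchanges in the group with total displacement $y$, together with those exchanges. Impossible entries are $-\infty$. Once the number taken from each tree is fixed, it is optimal to remove the lightest members and insert the heaviest nonmembers. The table is therefore computed in constant time from at most four extreme elements of each tree.

Place the groups at the leaves of a balanced binary tree. An internal node stores the same table for the union of its groups. It is computed in constant time by maximizing over all splits of $h$ and $y$ between the children.

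When a cutoff moves, update the data of $e$ and the tables above its group. The root table then identifies the move of at most four exchanges that maximizes $V'$. By Lemma 7, applying it gives a global maximizer. The step changes a constant number of candidates and groups, so it costs $O(\log n)$. Initialization costs $O(n\log n)$, and the memory is $O(n)$.

**The entries to visit.** Take an admissible completion, and let $s,t$ be the positions of its $K$-th members. Both positions lie in the first shared block $j$ at which the cumulative member count reaches $K$. The prefixes $A_s$ and $B_t$ have equally many members and contain the same earlier blocks. Hence $s-t$ is the difference between their numbers of nonmembers in block $j$. All retained nonmembers are unknown candidates, so $|s-t|\le u_j$.

Start at $(0,0)$, where every completion maximizes $V$. Follow the diagonal to $(|E|,|E|)$ by unit moves. At $(s,s)$, with $s$ in block $j$, visit all $t\in[0,|E|]$ with $|s-t|\le u_j$ and return. This walk has length $O(n+\sum_j n_ju_j)$ and visits a pair fitted by an optimal admissible completion.

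Record the best value at which the maintained completion fits. By (2), this value is $\Delta_{ab}$. Repeating the walk up to that step recovers the completion. ∎

### A.4 Proof of Corollary 2

Use two cutoffs per query. Types now lie in $\{0,1\}^{2m}$, and a candidate's weight is the weighted sum of its single-query weights. Penalize the $\ell_1$ distance from the $2m$ required prefix counts, with $\Lambda$ exceeding twice the weighted sum of all absolute gains.

The multiplicity vectors of minimal zero-sum sequences in $\{-1,0,1\}^{2m}$ form an antichain. By Dickson's lemma, every antichain in a finite power of $\mathbb N$ is finite. These sequences therefore have length bounded by a constant depending only on $m$. Lemma 7 and the tables of Appendix A.3 hold with this constant in place of four. Visit all of the at most $(n+1)^{2m}$ cutoff vectors by unit moves. ∎

## B Single-Count Proofs

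### B.1 Steps and reflection

Increasing a cutoff by one has exactly one of three effects on the cells and on $k,l$.

| Step | Known member | Unknown, outside the other prefix | Unknown, inside the other prefix |
|---|---|---|---|
| $s$ increases | $k$ decreases by one | moves from $Z$ to $X$ | moves from $Y$ to $I$ |
| $t$ increases | $l$ decreases by one | moves from $Z$ to $Y$ | moves from $X$ to $I$ |

On the unit square $\{s-1,s\}\times\{t-1,t\}$, define the mixed difference

$$\partial f=f(s,t)+f(s-1,t-1)-f(s-1,t)-f(s,t-1).$$

The square is *exceptional* if the $s$-th candidate of $a$ is the $t$-th candidate of $b$. There are $n$ exceptional squares. On any other square, each step has the same effect whether it is taken first or second. Also $\partial D=0$ on every square.

We use the *reflection*

$$(a,b,K,s,t)\longmapsto(\text{reversed }b,\ \text{reversed }a,\ |P|+c-K,\ n-t,\ n-s).$$

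It replaces $(A_s,B_t)$ by $(\Omega\setminus B_t,\Omega\setminus A_s)$. It preserves $X,Y,D$ and the fitting completions, and it interchanges $I$ and $Z$. The counts $(k,l,r)$ become $(c-l,\ c-k,\ r+c-k-l)$. Thus it preserves $F$, interchanges $F_1$ with $F_2$, and interchanges $F_3$ with $F_4$. It also preserves mixed differences and exceptional squares. Lemmas 8 and 9 are proved on the full grid $\{0,\dots,n\}^2$ and allow $K=0$, so reflection is always available.

### B.2 Signs of the mixed differences

**Lemma 8.** *On a nonexceptional square where the function concerned is finite at all four corners,*

$$\partial F_1\ge0,\qquad \partial F_2\ge0,\qquad \partial F_3\le0,\qquad \partial F_4\le0.$$

*Proof.* By reflection, it suffices to treat $F_1$ and $F_3$. Write $(x)_+=\max\{x,0\}$, and let $\vee,\wedge$ denote coordinatewise maximum and minimum.

*The function $F_1$.* Consider the linear program

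$$\max\Big\{\sum_{X}g_iz_i-\sum_Yg_iz_i:\ \sum_Xz_i+r=k,\ \ \sum_Yz_i+r=l,\ \ 0\le z_i\le1,\ \ r\ge0\Big\}.$$

For fixed real $r$, its value is the piecewise-linear interpolation of $H$. The breakpoints and domain endpoints are integers, so its optimum is $F_1-D$. Dualizing the equations with multipliers $\lambda$ and $-\mu$ gives

$$F_1-D=\min_{\lambda\ge\mu}\varphi(\lambda,\mu),\qquad
\varphi=k\lambda-l\mu+\sum_X(g_i-\lambda)_++\sum_Y(\mu-g_i)_+,$$

and the minimum is attained.

Take $\varphi$ at the corner $(s-1,t-1)$. By the step table, the $s$-step adds a function $\sigma$ and the $t$-step adds a function $\tau$, where

$$\sigma\in\{-\lambda,\ (g_i-\lambda)_+,\ -(\mu-g_i)_+\},\qquad
\tau\in\{\mu,\ (\mu-g_j)_+,\ -(g_j-\lambda)_+\}.$$

Here $i,j$ are the candidates crossed. Every such $\sigma$ is nonincreasing in $(\lambda,\mu)$, and every such $\tau$ is nondecreasing. Since the square is nonexceptional, the function at $(s,t)$ is $\varphi+\sigma+\tau$.

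Let $x$ minimize $\varphi$, and let $y$ minimize $\varphi+\sigma+\tau$. The region $\lambda\ge\mu$ is closed under $\vee$ and $\wedge$. As $\varphi$ is a function of $\lambda$ plus a function of $\mu$, we have $\varphi(x\vee y)+\varphi(x\wedge y)=\varphi(x)+\varphi(y)$. Hence

$$\begin{aligned}
\min(\varphi+\sigma)+\min(\varphi+\tau)&\le(\varphi+\sigma)(x\vee y)+(\varphi+\tau)(x\wedge y)\\
&\le\varphi(x)+(\varphi+\sigma+\tau)(y).
\end{aligned}$$

This is $\partial F_1\ge0$.

*The function $F_3$.* Finiteness gives $0\le k-|I|\le|X|$, so

$$T_X(k-|I|)=\min_{\lambda\in\mathbb R}\varphi(\lambda),\qquad \varphi=(k-|I|)\lambda+\sum_X(g_i-\lambda)_+.$$

The $s$-step now adds $\sigma=-\lambda$ or $\sigma=(g_i-\lambda)_+$. The $t$-step adds $\tau=0$ or $\tau=-\lambda-(g_j-\lambda)_+=-\max\{\lambda,g_j\}$. Both additions are nonincreasing. Let $x$ minimize $\varphi+\sigma$, and let $y$ minimize $\varphi+\tau$. Then

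$$\begin{aligned}
\min\varphi+\min(\varphi+\sigma+\tau)&\le\varphi(x\wedge y)+(\varphi+\sigma+\tau)(x\vee y)\\
&\le(\varphi+\sigma)(x)+(\varphi+\tau)(y).
\end{aligned}$$

Thus $\partial\,T_X(k-|I|)\le0$. Exchanging the models and negating the gains gives $\partial\,T_Y(l-|I|)\le0$. Their sum is $\partial F_3$. ∎

### B.3 Monotone boundaries between regimes

A Boolean test on the grid is *monotone* if it becomes nondecreasing in both coordinates after possibly reversing one or both axes.

**Lemma 9.** *There are twenty monotone tests whose outcomes determine whether $F$ is finite and, if so, an index $j$ with $F=F_j$.*

*Proof.* By (5), $F$ is finite exactly when each upper bound on $r$ is at least each lower bound. The sixteen differences are listed below. The signs give their weak directions in $(s,t)$, read from the step table.

| Upper minus lower | $0$ | $k+l-c$ | $k-\lvert X\rvert$ | $l-\lvert Y\rvert$ |
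|---|---|---|---|---|
| $\lvert I\rvert$ | $(+,+)$ | $(+,+)$ | $(+,0)$ | $(0,+)$ |
| $\rho$ | $(-,-)$ | $(-,-)$ | $(0,-)$ | $(-,0)$ |
| $k$ | $(-,0)$ | $(0,+)$ | $(+,-)$ | $(-,+)$ |
| $l$ | $(0,-)$ | $(+,0)$ | $(+,-)$ | $(-,+)$ |

Their nonnegativity gives sixteen monotone tests. The tests $|I|\le\rho$ and $k+l\le c$ are also monotone.

Fix $W>\max_i|g_i|$. Let $\xi$ be the $k$-th largest element of the multiset consisting of $|I|$ copies of $W$ and the gains in $X$. Set $\xi=W$ if $k\le0$, and $\xi=-W$ if $k>|I|+|X|$. Define $\eta$ likewise from $l$ and the negated gains in $Y$.

An $s$-step lowers $k$ or adds an element to the first multiset. A $t$-step leaves that multiset unchanged or raises one element to $W$. Thus $\xi$ is nondecreasing in both cutoffs, and by symmetry so is $\eta$. The last two tests are $\xi+\eta<0$ and its reflection.

Suppose $F$ is finite and $|I|\le\rho$. Finiteness gives $k\le|I|+|X|$ and $l\le|I|+|Y|$, so $\xi,\eta>-W$. There are two cases.

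- If $\min\{k,l\}\le|I|$, one of $\xi,\eta$ equals $W$, so $\xi+\eta>0$. The bounds $r\le|I|$ and $r\le\rho$ are redundant, since $H(r)=-\infty$ for $r>\min\{k,l\}$.
- Otherwise $r^+=|I|$ and $H(|I|+1)-H(|I|)=-(\xi+\eta)$, with both values of $H$ finite. If $\xi+\eta<0$, concavity gives $F=F_3$. If $\xi+\eta\ge0$, then $H$ is nonincreasing from the feasible point $|I|$ onward. The two bounds can again be dropped.

So $\xi+\eta<0$ implies $F=F_3$, while $\xi+\eta\ge0$ implies

$$F=D+\max_{r\ge\max\{0,\,k+l-c\}}H(r).$$

This is $F_1$ if $k+l\le c$, and $F_2$ otherwise.

Reflection changes the sign of $|I|-\rho$. When $|I|>\rho$, apply the same argument to the reflected instance. ∎

### B.4 Evaluating an entry

**Lemma 10.** *After $O(n\log^2n)$ preprocessing, the twenty tests, the value $F(s,t)$ and a maximizing $r$, when one exists, can be computed in $O(\log^2n)$ time.*

*Proof.* Prefix sums give $k,l,D$. Build a balanced binary tree on $U$ in gain order, breaking ties arbitrarily. At each node, insert its candidates in order $a$ into a search tree keyed by $b$-rank and augmented with counts and gain sums. Retain all versions by path copying (Driscoll et al., 1989). Total preprocessing is $O(n\log^2n)$.

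At any node, the count and gain sum in $A_s\cap B_t$ take $O(\log n)$ time. Inclusion–exclusion gives the same quantities for all four cells. One descent of the gain tree therefore finds the $j$-th largest gain in $X$, $Y$ or $X\cup Y$ in $O(\log^2n)$ time. It also returns the count and sum contributed by each cell to the $j$ largest gains. This evaluates $T_X$, $T_Y$ and all the tests.

It remains to maximize $H$ when $r^-\le r^+$. The value $H(r)+g(Y)$ is the greatest total gain of $k-r$ candidates from $X$ and $|Y|-l+r$ from $Y$. Their total number $h=k-l+|Y|$ is independent of $r$, and lies in $[0,|X|+|Y|]$ by feasibility. If the $h$ largest gains in $X\cup Y$ include $x$ from $X$, then $r=k-x$ maximizes $H$ over all integers. By concavity, the nearest point of $[r^-,r^+]$ solves (5). ∎

### B.5 Searching a rectangle

**Lemma 11.** *Let $f$ be a real $h\times w$ matrix, with $h,w\le n+1$, whose entries take $O(\log^2n)$ time to evaluate. Suppose $\partial f\ge0$ outside $e$ listed unit squares. A maximum entry can be found in $O((h+w+e\log n)\log^3n)$ time. The same holds with $\partial f\le0$.*

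*Proof.* Reversing the rows reduces the second case to the first. Build a balanced binary tree on the columns. At an internal node, cut between rows $s-1$ and $s$ whenever a listed square on those rows has both columns in the node. Call the resulting row intervals *runs*. A listed square affects $O(\log n)$ nodes, so there are $O(w+e\log n)$ runs in total.

Within a run, $f(s,t')-f(s,t)$ is nondecreasing in $s$ for all columns $t<t'$ of the node. This follows by summing mixed differences. If $\mathcal L,\mathcal R$ are the column sets of its children, then

$$\max_{t'\in\mathcal R}f(s,t')-\max_{t\in\mathcal L}f(s,t)=\max_{t'\in\mathcal R}\min_{t\in\mathcal L}\,[f(s,t')-f(s,t)]$$

is nondecreasing too. Breaking ties to the left, the winning child changes at most once per run.

Process nodes from the leaves upward, storing the runs and their switch rows. Below a processed node, a row maximum takes $O(\log^2n)$ time: descend with one binary search per level, then evaluate the entry reached. Each new switch row is therefore found by binary search in $O(\log^3n)$ time. Finally, query the root in all $h$ rows. ∎

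### B.6 Proof of Theorem 3

Enclose the grid $\{0,\dots,|E|\}^2$ in a dyadic square of side $O(n)$. Recursively split into four squares, always intersecting with the grid. Stop at a rectangle when each of the twenty tests agrees at its four corners. By monotonicity, each test is then constant on the rectangle.

Fix one test and orient the axes so that it is nondecreasing. Consider two depth-$d$ rectangles on the same diagonal of the subdivision. Every point of the later rectangle dominates every point of the earlier one. If the test is true anywhere in the earlier rectangle, it is true throughout the later one. The test is therefore nonconstant on at most one rectangle per diagonal.

There are $O(2^d)$ diagonals, so the recursion visits $O(2^d)$ rectangles at depth $d$. Each has side $O(n/2^d)$. In total there are $O(n)$ rectangles, and the final rectangles have total side length $O(n\log n)$. By Lemma 10, the subdivision costs $O(n\log^2n)$.

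The final rectangles are disjoint. Each exceptional square has all four corners in at most one of them, which is found by descending the subdivision. By Lemma 9, on a final rectangle either $F=-\infty$ throughout, or $F$ is finite and equals one known $F_j$. In the latter case, Lemma 8 allows us to apply Lemma 11. There are at most $n$ exceptional squares, so the total work is $O(n\log^4n)$.

By (2), the largest entry found is $\Delta_{ab}$. Let $r$ be its maximizer from Lemma 10. An attaining completion consists of $P$, any $r$ candidates of $I$, the $k-r$ highest-gain candidates of $X$, the $l-r$ lowest-gain candidates of $Y$, and any $c-k-l+r$ candidates of $Z$. ∎

## C Reduction Proofs

### C.1 Proof of Theorem 4

Write $f\equiv f'$ if $f-f'$ is a function of $p$ plus a function of $q$.

**Auxiliary sequences.** Put $N'=N+1$ and $J=2d+1$. Define $J$ triples $(\gamma_j,x_j(p),y_j(q))$. The first is $(8\max_r|\kappa_r|+2,\ p,\ q)$. Each vector coordinate $h$ supplies two more:

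$$(1,\ p+\mathbf u_{p,h},\ q+\mathbf v_{q,h}),\qquad(1,\ p+1-\mathbf u_{p,h},\ q+1-\mathbf v_{q,h}).$$

All $x_j,y_j$ are nondecreasing, with values in $\{0,\dots,N'\}$. The integer $\Gamma=\sum_j\gamma_j$ is even, and expansion gives

$$\sum_j2\gamma_jx_j(p)y_j(q)\equiv2\Gamma pq+4\langle\mathbf u_p,\mathbf v_q\rangle. \tag{8}$$

For $0\le r\le2N$, let $\psi(r)=4\kappa_r-\Gamma(2N-r)^2$. These values are even. Since $\Gamma\ge8\max_r|\kappa_r|$, their first differences are nonnegative and their second differences are nonpositive.

**Unknown candidates.** Set $K=2N'J+4N+1$, and make every candidate eligible. Each unknown candidate receives two *entry times* $(\pi,\vartheta)\in\{0,\dots,N,\infty\}^2$, which will place it in the two orders.

Group $j\in\{1,\dots,J\}$ has count $2N'$ and contains:

- $N'$ candidates of gain $4\gamma_jN'$ with $\vartheta=\infty$, exactly $x_j(p)$ of which have $\pi\le p$, for every $p$;
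- $N'$ candidates of gain $4\gamma_jN'$ with $\pi=0$, exactly $y_j(q)$ of which have $\vartheta\le q$, for every $q$;
- $2N'$ candidates with times $(0,\infty)$ and gains $\gamma_j(4N'-2h+1)$, for $h=1,\dots,2N'$.

Group $0$ requires $2K$ members among the following unknown candidates:

- for each $q=1,\dots,N$, two with times $(0,q)$ and gain $\psi(0)-\psi(1)$;
- for each $r=0,\dots,2N-1$, two with times $(0,\infty)$ and gain $(\psi(r)-\psi(r+1))/2$;
- $K$ with times $(\infty,0)$ and $2K$ with times $(\infty,\infty)$, all of gain zero.

**Known members and orders.** Add known members $e_p^+,e_p^-,f_q^+,f_q^-$, for $0\le p,q\le N$, to group $0$, increasing its count accordingly. The gains of $e_p^\pm$ are $\pm(L+\alpha'_p)$, and those of $f_q^\pm$ are $\pm(L+\beta'_q)$. We choose $\alpha',\beta',L$ below.

Order $a$ lists, for $p=0,\dots,N$, the unknown candidates with $\pi=p$ followed by $e_p^+,e_p^-$. It then lists those with $\pi=\infty$, and finally the adjacent pairs $f_q^-,f_q^+$.

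Order $b$ lists, for $q=0,\dots,N$, the unknown candidates with $\vartheta=q$ followed by $f_q^-,f_q^+$. It then lists those with $\vartheta=\infty$, and finally the adjacent pairs $e_p^+,e_p^-$.

Call the cutoff pair ending at $e_p^+$ in $a$ and at $f_q^-$ in $b$ *stage $(p,q)$*. At this stage, an unknown candidate is in the first prefix exactly when $\pi\le p$, and in the second exactly when $\vartheta\le q$. In the cell notation of Section 4,

$$k=2N'J+4N-2p,\qquad l=K-1-2q.$$

**The optimum at a stage.** Group $j\ge1$ has positive gains and no candidate in $Y$. Its contribution is at most the sum of its $2N'$ largest gains in $X$. It has $N'+x_j(p)-y_j(q)$ candidates of gain $4\gamma_jN'$ there. The remaining $N'-x_j(p)+y_j(q)$ choices come from its third list. The sum is

$$\gamma_j\big[8N'^2-(N'-x_j(p)+y_j(q))^2\big].$$

These groups have $2N'J$ members in total, and group $0$ has $2q$ candidates in $I$. A fitting completion must therefore take at least $4N-2(p+q)$ candidates of group $0$ from $X$.

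All unknown gains in group $0$ are nonpositive, and those in $Y$ are zero. The gains in its second list are nondecreasing in $r$, and none is below the gains in its first list. Its unknown candidates thus contribute at most

$$\sum_{r=p+q}^{2N-1}[\psi(r)-\psi(r+1)]=\psi(p+q)-\psi(2N).$$

These bounds are attained together. In each group $j\ge1$, take the best $2N'$ candidates in $X$. In group $0$, take all $2q$ candidates in $I$, the second-list candidates with $r\ge p+q$, and $K-1-4q\in[0,K]$ candidates with times $(\infty,0)$. Both prefix counts are now correct. At most $2K$ unknown members of group $0$ have been used, so candidates with times $(\infty,\infty)$ complete its count.

The optimal contribution of the unknown candidates is therefore

$$\Psi(p,q)=\psi(p+q)-\psi(2N)+\sum_j\gamma_j\big[8N'^2-(N'-x_j(p)+y_j(q))^2\big].$$

We have $\psi(p+q)\equiv4\kappa_{p+q}-2\Gamma pq$. By (8), it follows that $\Psi\equiv4\kappa_{p+q}+4\langle\mathbf u_p,\mathbf v_q\rangle$. Hence there are integers $\alpha'_p,\beta'_q$ with

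$$\alpha'_p+\beta'_q+\Psi(p,q)=4\big[\alpha_p+\beta_q+\kappa_{p+q}+\langle\mathbf u_p,\mathbf v_q\rangle\big]. \tag{9}$$

They are found by evaluating the row $p=0$ and the column $q=0$, with $O(N(d+1))$ work. The known members contribute $2L+\alpha'_p+\beta'_q$ at stage $(p,q)$. The value of $F$ there is thus $2L$ plus the right side of (9).

**Other cutoffs.** Put

$$S=\sum_{i\in U}|g_i|+\max_p|\alpha'_p|+\max_q|\beta'_q|,\qquad L=2S+1.$$

The term $g(P\cap A_s)$ is nonpositive unless $A_s$ ends at some $e_p^+$. The term $-g(P\cap B_t)$ is nonpositive unless $B_t$ ends at some $f_q^-$. A cutoff pair that is not a stage therefore has $F\le L+S$. Every stage has $F\ge2L-S>L+S$. Equation (2) now gives (7). The bounds on size, work and gains follow from the construction. ∎

### C.2 Proof of Corollary 5

For part 1, take $d=0$. Given sequences $\alpha,\beta,\chi$ indexed by $0,\dots,N$, set $\kappa_r=-\chi_r$ for $r\le N$. For $r>N$, set $\kappa_r=-\max_p|\alpha_p|-\max_q|\beta_q|$. The maximum in (7) is nonpositive exactly when $\alpha_p+\beta_q\le\chi_{p+q}$ for all $p+q\le N$.

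This decision problem is MaxConv UpperBound. Cygan et al. (2017, Theorem 7) show that a $T(N)$ algorithm for it gives an $O(T(\sqrt N)\,N\log N)$ algorithm for $(\max,+)$-convolution, up to factors polylogarithmic in the integer magnitudes. Substitute $T(N)=\widetilde O(N^{1+\delta})$, and negate the inputs to obtain $(\min,+)$-convolution.

For part 2, let the two lists be $(\mathbf u_p)$ and $(\mathbf w_q)$. Set $\mathbf v_q=\mathbf 1-\mathbf w_q$, $\alpha_p=-\|\mathbf u_p\|_1$ and $\beta=\kappa=0$. The bracket in (7) equals $-\langle\mathbf u_p,\mathbf w_q\rangle$. Its maximum is zero exactly when an orthogonal pair exists. Since $n=O(N(d+1))$ and $G=2d+2$, the stated running time follows. ∎
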